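# A sharp limit for locally computed voltage stability margins in radial distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the distance from voltage collapse can be assessed from one snapshot of local measurements and a few network-wide averages. We consider balanced radial networks with constant-power demands and nonnegative resistances and reactances. The task is to distinguish loadability at most $\alpha>1$ from loadability above $\Lambda$. For nonnegative active and reactive demands we find a sharp threshold, $\Lambda^*(\alpha)=2\alpha(\alpha+\sqrt{\alpha^2-1})$, which tends to 2 as $\alpha\to1$. If $\Lambda\ge\Lambda^*(\alpha)$, undervoltage relays solve the task without communication. If $\Lambda<\Lambda^*(\alpha)$, every deterministic monitor using measurements within $t$ hops needs $\Omega(n/(t+1))$ bits of aggregates on some network with at most $n$ lines, once $n/(t+1)$ is large. If reactive injections are allowed, the lower bound holds for every $\Lambda$, even when no line flow is reversed.

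## 1. Introduction

A distribution feeder can deliver only a limited amount of power, and its operator needs to know how much of that capacity remains. Most certificates of voltage stability combine data from the whole grid, for example through the bus impedance matrix (Bolognani and Zampieri, 2016; Wang et al., 2017).

Aolaritei et al. (2016, 2018) proposed a much lighter architecture. Each bus evaluates one diagonal entry of a reduced branch flow Jacobian from its own measurements, and the logarithms of these entries are averaged by consensus. The resulting index, VSIA, is meant to reveal what voltage levels alone do not. Their error bounds compare it with the normalized log-determinant of the Jacobian. They leave open how well this index, or any improved index with the same architecture, determines the remaining capacity.

Limits of local information have recently been studied in related settings. Peng and Liu (2026) explain the conservatism of distributed stability certificates through stable and unstable systems that produce the same reports. Ravi (2026) bounds the number of hops needed to compute linearized flow sensitivities. For radial AC networks, Dvijotham et al. (2017) establish the properties of the high-voltage solution under a uniform R/X ratio, and Dai (2026) determines the signs of sensitivities to the substation voltage. To our knowledge, the best accuracy of a locally computed loadability estimate has not been determined.

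In this paper we determine it, in the worst case, for deterministic monitors that read one snapshot. Let $\lambda^*$ be the largest factor by which all demands can be scaled, and let $w$ be the smallest squared voltage in per unit. We obtain three results. First, for nonnegative demands and arbitrary nonnegative R/X ratios, every solution with $w>1/2$ is voltage stable and satisfies
$$\frac1{2\sqrt{w(1-w)}}\le\lambda^*\le\frac1{1-w}.$$
Second, and this is the main result, no monitor with bounded measurement radius and $o(n)$ bits of aggregates can improve the guarantee given by these inequalities. This holds even if the network is known in advance, each bus uses its own functions, and the aggregates are chosen adaptively. Third, with reactive injections such monitors cannot estimate $\lambda^*$ within any constant factor.

Section 2 describes the grid and the monitors. Section 3 proves the bounds on $\lambda^*$, and Section 4 proves the lower bounds. Section 5 discusses the consequences for existing indices.

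## 2. Power distribution network model

The network is a tree on buses $0,\dots,n$, rooted at the substation $0$. Bus $j$ has parent $\pi(j)$ and set of children $\delta(j)$, and line $j$ joins $\pi(j)$ to $j$. We identify $\mathbb C$ with $\mathbb R^2$, write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and read inequalities componentwise. The closed first quadrant is denoted by $\mathcal Q$. Each line has a nonzero impedance $z_j\in\mathcal Q$.

### 2.1 Branch flow model

Let $s_j$ be the demand and $v_j>0$ the squared voltage at bus $j$. Let $\ell_j$ be the squared current and $S_j$ the receiving-end power of line $j$. The branch flow equations (Baran and Wu, 1989) are, for $j=1,\dots,n$,
$$
\begin{aligned}
S_j&=s_j+\sum_{k\in\delta(j)}(S_k+z_k\ell_k),\\
v_{\pi(j)}&=v_j+2\langle z_j,S_j\rangle+|z_j|^2\ell_j,\\
v_j\ell_j&=|S_j|^2 .
\end{aligned}\tag{1}
$$
They are equivalent to the sending-end equations of Aolaritei et al. (2016). They are preserved when $(s,v_0,S,\ell,v)$ is multiplied by a positive constant, so we take $v_0=1$ unless stated otherwise.

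For fixed demands, the first two equations make $S$ and $v$ affine functions of $(\ell,v_0)$, with
$$\partial S_j/\partial\ell_k\in\mathcal Q,\qquad \partial v_j/\partial\ell_k\le0,\qquad \partial v_j/\partial v_0=1 .$$
Solutions are thus the fixed points of the map $F$ given by $F_j=|S_j|^2/v_j$. This map is convex in $(\ell,v_0)$ on the set where $v>0$.

A solution is *regular* if the Jacobian of (1) in $(S,\ell,v_1,\dots,v_n)$ is nonsingular. The *voltage stability region* is the connected component of regular solutions that contains the no-load solution. An *operating point* is a solution whose voltages are at least those of every solution with the same demands and the same $v_0$. We put
$$w=\min_jv_j,\qquad\lambda^*=\sup\{\lambda:\text{(1) is solvable with demands }\lambda s\},$$
and call $\lambda^*$ the *loadability*. We consider two regimes.

**Assumption 1** (Loads). $s_j\in\mathcal Q$ for all $j$.

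**Assumption 2** (Forward flows). $\operatorname{Re}s_j\ge0$ and $S_j\in\mathcal Q$ for all $j$.

Assumption 1 is that of Aolaritei et al. (2016), with zero demands allowed. It implies Assumption 2, which in turn implies the flow assumption of Aolaritei et al. (2018).

### 2.2 Distributed monitors

The *view of radius $t$* of a bus consists of the voltages and demands at all buses within $t$ hops, and the flows and currents on the lines incident to those buses.

*Definition.* (Monitor). A monitor of radius $t$ is designed for a known network. It performs a fixed sequence of aggregations, each in a finite commutative monoid, such as a finite-precision sum or maximum. In each aggregation every bus contributes an element, and all buses learn the total. At the end any bus may raise an alarm. Contributions and alarms are arbitrary functions of the identity of the bus, its view, and the totals obtained so far. The *budget* $b$ is the sum of the base-2 logarithms of the sizes of the monoids.

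*Definition.* (Guarantee). Let $1<\alpha\le\Lambda$, and fix one of the two assumptions. An $(\alpha,\Lambda)$-*monitor* raises an alarm at every operating point satisfying the assumption with $\lambda^*\le\alpha$, and at none with $\lambda^*>\Lambda$.

For example, if $Z_j$ is the impedance of the path from $0$ to $j$, then
$$\mathrm{VSIA}=\frac1n\sum_{j=1}^n\ln\Big(v_j-\ell_j\big(|Z_j|^2-|Z_{\pi(j)}|^2\big)\Big).$$
A threshold test on VSIA, with each term stored in $\beta$ bits, has radius $0$ and budget at most $\beta+\lceil\log_2n\rceil$.

To treat exact arithmetic as well, we define the *anonymous view* of bus $j$. It is the view with bus names erased, together with $Z_j$ and the impedances of the lines in the view.

## 3. Characterization of voltage stability

In this section we determine what the minimum voltage says about the loadability. We use the standard fact that a linear differential equation with nonnegative off-diagonal coefficients and nonnegative forcing preserves the nonnegative orthant.

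### 3.1 Sensitivity to the substation voltage

Given a solution, we interpolate along line $j$ from its receiving end $\tau=0$ to its sending end $\tau=1$. Writing $z=z_j$ and $\ell=\ell_j$, we set
$$S(\tau)=S_j+\tau z\ell,\qquad v(\tau)=v_j+2\tau\langle z,S_j\rangle+\tau^2|z|^2\ell.\tag{2}$$
Then $S'=z\ell$, $v'=2\langle z,S\rangle$ and $v\ell=|S|^2$. Working from the leaves to the root, we define a complex function $\sigma$ on each line by
$$\sigma'=\kappa z+2\langle z,\sigma\rangle\sigma,\qquad \kappa=\frac{\ell+2\langle S,\sigma\rangle}{v},\qquad \sigma_j(0)=\sum_{k\in\delta(j)}\sigma_k(1).\tag{3}$$
We say that the *sweep is finite* if (3) has a solution on $[0,1]$ for every line.

**Lemma 3.** *Consider a solution, with any $v_0>0$, that satisfies Assumption 2 and has a finite sweep.*

*i) We have $\sigma\in\mathcal Q$, and the solution is regular. The derivative of $v_j$ with respect to $v_0$ along the solution branch is*
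$$\chi_j=\exp\Big(\sum\int_0^12\langle z,\sigma\rangle\,d\tau\Big)\ge1,$$
*where the sum is over the lines between $0$ and $j$.*

*ii) Every solution with the same demands and substation value $\tilde v_0$ satisfies $\tilde v_j\le v_j+\chi_j(\tilde v_0-v_0)$. In particular, the given solution is an operating point.*

*Proof.* i) We may read (3) as a linear equation with matrix $2zS^\top/v+2\langle z,\sigma\rangle I$ and forcing $z\ell/v$. Hence $\sigma\in\mathcal Q$.

Let $(\dot S,\dot\ell,\dot v)$ solve the linearization of (1), with fixed demands and arbitrary $\dot v_0$. Along each line,
$$\dot S'=z\dot\ell,\qquad\dot v'=2\langle z,\dot S\rangle,\qquad v\dot\ell=2\langle S,\dot S\rangle-\ell\dot v.$$
Therefore $R=\dot S+\sigma\dot v$ satisfies
$$R'=2\langle S,R\rangle z/v+2\langle z,R\rangle\sigma,\qquad R_j(0)=\sum_{k\in\delta(j)}R_k(1).$$
By induction from the leaves, $R=0$. It follows that $\dot v'=-2\langle z,\sigma\rangle\dot v$ and $\dot\ell=-\kappa\dot v$. Thus $\dot v_j=\chi_j\dot v_0$, and the whole variation vanishes if $\dot v_0=0$.

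ii) Assumption 2 gives $G=\partial F/\partial\ell\ge0$. Take $\dot v_0=1$ and $d=-\dot\ell\ge0$, so that $d_j=(Gd)_j+\ell_j/v_j$. Rows of $G$ with $\ell_j=0$ vanish, and in the other rows $(Gd)_j<d_j$. Hence $G$ has spectral radius below one and $(I-G)^{-1}\ge0$. Convexity of $F$ gives
$$(I-G)(\tilde\ell-\ell)\ge-(I-G)d\,(\tilde v_0-v_0),$$
so $\tilde\ell-\ell\ge\dot\ell\,(\tilde v_0-v_0)$. The claim follows because $v_j$ is affine in $(\ell,v_0)$ and nonincreasing in $\ell$. $\square$

The next lemma bounds the sweep independently of the topology and of the R/X ratios.

**Lemma 4.** *If a solution satisfies Assumption 1 and $w>v_0/2$, then its sweep is finite and $(2w-v)\sigma\le S$ on every line.*

*Proof.* Rescale so that $w=1$. Voltages do not decrease towards the root, so $1\le v\le v_0<2$ everywhere. Put
$$m=2-v,\qquad u=(u_1,u_2)=S-m\sigma,\qquad g=\frac{2(\langle S,u\rangle-\ell)}v,\qquad H=g+u_1u_2 .$$
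We prove, from the leaves to the root, that
$$u_1\ge0,\qquad u_2\ge0,\qquad H\ge0\tag{4}$$
wherever $\sigma$ exists. This gives $0\le\sigma\le S/(2-v_0)$, which also excludes blow-up.

*At a bus.* Since $|2S/v-u|^2=|u|^2-2g$, condition (4) is equivalent to
$$u\in\mathcal Q,\qquad|2S/v-u|\le u_1+u_2 .$$
For fixed $v$ this defines a convex cone of pairs $(S,u)$. The cone contains $(s_j,s_j)$, because $s_j\in\mathcal Q$ and $|2/v-1|\le1$. The pair at the receiving end of line $j$ is the sum of $(s_j,s_j)$ and the pairs at the sending ends of the lines $k\in\delta(j)$. So it lies in the cone.

*Along a line.* If $\ell=0$, then $S=0$, and (4) at $\tau=0$ forces $\sigma=0$ throughout. Let $\ell>0$ and $z=(r,x)$. We have $m\kappa=\ell-g$, and (3) gives
$$u'=gz+2\langle z,u\rangle\sigma,\qquad g'=2\langle z,u\rangle(\ell-g)/m .$$
Substituting $g=H-u_1u_2$, we obtain
$$
\begin{aligned}
u_1'&=r(2\sigma_1-u_2)\,u_1+2x\sigma_1\,u_2+r\,H,\\
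u_2'&=2r\sigma_2\,u_1+x(2\sigma_2-u_1)\,u_2+x\,H,\\
H'&=r(E-u_2^2)\,u_1+x(E-u_1^2)\,u_2+\big(ru_2+xu_1-2\langle z,u\rangle/m\big)H,
\end{aligned}
$$
where $E=2(\ell+u_1u_2)/m+2(\sigma_1u_2+\sigma_2u_1)$. We read this as a linear system in $(u_1,u_2,H)$ with continuous coefficients.

At a point where (4) holds, $0\le u\le S$ and $vm\le1$, so
$$E\ge2|S|^2/(vm)\ge2|S|^2>|u|^2 .$$
Since $\sigma\in\mathcal Q$, all off-diagonal coefficients are nonnegative near that point, and (4) persists beyond it. As (4) is a closed condition, it holds along the whole line. $\square$

### 3.2 Loadability and the minimum voltage

**Theorem 5.** *Let $v_0=1$ and let Assumption 1 hold. With the convention $1/0=\infty$:*

*i) Every operating point satisfies $\lambda^*\le1/(1-w)$.*

*ii) Every solution with $w>1/2$ is an operating point, lies in the voltage stability region, and satisfies $\lambda^*\ge1/\big(2\sqrt{w(1-w)}\big)$.*

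*Proof.* i) We use a standard monotone fixed-point argument (compare Dvijotham et al., 2017). Let $(S^\lambda,\ell^\lambda,v^\lambda)$ solve (1) with demands $\lambda s$, where $\lambda\ge1$, and put $\bar\ell=\ell^\lambda/\lambda$. For the demands $s$,
$$S(\bar\ell)=S^\lambda/\lambda,\qquad v_j(\bar\ell)=1-1/\lambda+v_j^\lambda/\lambda ,$$
so $F(\bar\ell)\le\bar\ell$. The map $F$ is nondecreasing on $[0,\bar\ell]$ and therefore has a fixed point there. The voltages of this fixed point exceed $1-1/\lambda$, and hence so does $w$.

ii) By Lemmas 3 and 4 the solution is a regular operating point. Keep the demands fixed, vary $v_0$, and follow the solution as long as $w=w(v_0)>v_0/2$. Lemma 4 gives $2\langle z,\sigma\rangle\le v'/(2w-v)$, so
$$1\le\chi_j\le\frac{2w-v_j}{2w-v_0}.$$
The function $w(v_0)$ is locally Lipschitz. Applying the last inequality at a minimizing bus gives $1\le dw/dv_0\le w/(2w-v_0)$ almost everywhere. Thus $v_0-w$ is nonincreasing and $f=w(v_0-w)$ is nondecreasing. Consequently
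$$2w-v_0\ge2w(1)-1\quad(v_0\ge1),\qquad(2w-v_0)^2\ge v_0^2-4f(1)\quad(v_0\le1).$$

Moreover $|z_j|^2\ell_j\le v_0-w$, so the branch is bounded for bounded $v_0$. Any limit point with $v_0>2\sqrt{f(1)}$ is a solution with $w>v_0/2$, and is therefore regular. By the implicit function theorem the branch extends to all $v_0>2\sqrt{f(1)}$.

Dividing by $v_0$ gives regular solutions with unit substation voltage and demands $\lambda s$, for all $0<\lambda<1/(2\sqrt{f(1)})$. They tend to the no-load solution as $\lambda\to0$, because $v_0-w$ stays bounded. $\square$

Equality in ii) holds for one reactive line feeding an active load, the classical two-bus example (Van Cutsem and Vournas, 1998). So, for a given $w>1/2$, no radial load network is closer to collapse than that line.

**Corollary 6.** *For $\alpha>1$ let*
$$w_\alpha=\frac{1+\sqrt{1-\alpha^{-2}}}2,\qquad\Lambda^*(\alpha)=\frac1{1-w_\alpha}=2\alpha\big(\alpha+\sqrt{\alpha^2-1}\big).$$
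*Under Assumption 1, the rule "bus $j$ raises an alarm if $v_j\le w_\alpha$" is an $(\alpha,\Lambda)$-monitor on every network, for every $\Lambda\ge\Lambda^*(\alpha)$. It has radius $0$ and budget $0$.*

*Proof.* If $w>w_\alpha$, Theorem 5 ii) gives $\lambda^*>\alpha$. If $w\le w_\alpha$, Theorem 5 i) gives $\lambda^*\le\Lambda^*(\alpha)$. $\square$

## 4. Limits of distributed voltage stability analysis

We now show that Corollary 6 is optimal. The idea is to unfold a heavily loaded line into a binary tree. If power travels to all the leaves, the tree behaves like the line. If half of the power is consumed at each branching, the losses become negligible and the loadability is much larger. Yet every local view of the first situation also occurs in a situation of the second kind.

### 4.1 Worst-case feeders

Fix a depth $K$, a length $T>0$ and a unit vector $\zeta\in\mathcal Q$, and put $h=T/K$. A *cell* is a complete binary tree of depth $K$, whose root we call the *head*. Its lines of level $k$, those entering depth $k$, have impedance $2^kh\zeta$.

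A *profile* consists of $U_1,\dots,U_K\in\mathcal Q$ and $V_0,\dots,V_K>0$ such that
$$V_{k-1}=V_k+2h\langle\zeta,U_k\rangle+h^2L_k,\qquad L_k:=|U_k|^2/V_k .$$

A *state* of the cell is a set $A$ of non-leaf buses that contains the head and is closed under taking parents within the cell. A line is *active* if its sending bus is in $A$. A bus outside $A$ that is fed by an active line is *terminal*.

A profile and a state define a solution of (1) on the cell. The head has squared voltage $V_0$ and no demand. Inactive lines carry no power. On an active line $j$ of level $k$,
$$S_j=2^{-k}U_k,\qquad\ell_j=4^{-k}L_k,\qquad v_j=V_k .$$
At depth $k\ge1$ the demand is $2^{-k}U_k$ at a terminal bus, $2^{-k}(U_k-U_{k+1}-h\zeta L_{k+1})$ at a bus of $A$, and zero elsewhere.

The state is *full* if $A$ contains all non-leaf buses. It is *thin* if $A$ is a path from the head to depth $K-1$.

We use two profiles.

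- **(P1)** Choose $\omega$ and $T<\sqrt\omega$ with $|\sqrt\omega+T\zeta|=1$. For $0\le k\le K$ let $U_k=\sqrt\omega+(K-k)h\zeta$ and $V_k=|U_k|^2$. Then $L_k=1$, $V_0=1$ and $V_K=\omega$. Buses in $A$ have no demand, so Assumption 1 holds.
- **(P2)** Let $\zeta=\mathrm i$, $T<\pi/\sqrt8$, $U_k=1$ and $V_K=1$. Then $1\le V_k\le1+hT$. Each bus of $A$ below the head injects exactly the reactive power lost on its two outgoing lines, and Assumption 2 holds.

In both profiles $|U_k|\le1$ and $L_k\le1$.

Let $M$ be a power of two. We take $M$ cells and make their heads the leaves of a complete binary tree, whose root is joined to the substation by one line. These $2M-1$ additional lines form the *trunk*. They have impedance $\varepsilon\zeta$, and the trunk has no demands. Finally, we cut each cell line into $2t+2$ equal segments by inserting buses without demand. Solutions extend to the segments by (2), and the sweep is only reparametrized.

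A *configuration* assigns a state to each cell. Whatever its state, a cell draws the power $U_1+h\zeta L_1$ at squared voltage $V_0$. By symmetry, (1) then determines the trunk variables from the heads upwards, and they are the same in all configurations. The resulting $v_0$ satisfies $v_0\ge V_0$ and tends to $V_0$ as $\varepsilon\to0$. One common rescaling restores $v_0=1$, and we leave it implicit.

### 4.2 Loadability of the configurations

**Lemma 7.** *Let $1<\alpha\le\Lambda$. For (P1) suppose that*
$$\alpha>\frac1{2T\sqrt\omega\,(1+\operatorname{Re}\zeta)},\qquad\Lambda<\frac1{1-\omega}.$$
*For (P2) suppose that $\cos(\sqrt2\,T)<1-1/\alpha$. Fix a sufficiently large $K$. Then, for every $M$ and $t$ and all sufficiently small $\varepsilon$:*

*i) every configuration is a regular operating point;*

*ii) $\lambda^*\le\alpha$ if some cell is full;*

*iii) $\lambda^*>\Lambda$ if all cells are thin.*

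*Proof.* i) On inactive lines $\sigma=0$. On an active line of level $k$, write $\sigma=2^{-k}\zeta y$ and $\xi=(K-k+\tau)h$. Equation (3) becomes the real equation
$$\frac{dy}{d\xi}=\frac{L_k+2\langle 2^kS,\zeta\rangle\,y}{v}+2y^2,\tag{5}$$
whose coefficients do not depend on the state. The initial value is zero at a terminal bus. At a bus of $A$ it is the mean of the values arriving from the two children. By scalar comparison, $0\le y\le y^*$, where $y^*$ solves (5) on $[0,T]$ with $y^*(0)=0$. In the full state $y=y^*$.

For (P1), substitution shows that $y^*=\xi/(\omega-\xi^2)$, which is finite on $[0,T]$. For (P2), as $K\to\infty$ the coefficients of (5) converge uniformly to those of $dy/d\xi=1+2y^2$. Hence $y^*$ exists for large $K$ and converges uniformly to $\tan(\sqrt2\xi)/\sqrt2$. On the trunk the sweep is finite for small $\varepsilon$. Lemma 3 now applies.

ii) For (P1), consider a full cell on its own. For $\tilde\omega>T\sqrt\omega$ put $L=\omega/\tilde\omega$. The profile
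$$U_k=\sqrt\omega+(K-k)h\zeta L,\qquad V_k=|U_k|^2/L$$
gives a solution with the same demands. Its squared voltage is $\tilde\omega$ at the leaves and $Y=\tilde\omega+2T\sqrt\omega\operatorname{Re}\zeta+T^2L$ at the head. Its sweep $y=\xi L/(\tilde\omega-\xi^2L)$ is finite, and at the leaves
$$\chi=\exp\int_0^T2y\,d\xi=\frac{\tilde\omega}{\tilde\omega-T^2L}.$$
Since voltages are positive, Lemma 3 ii) shows that every solution with these demands has squared head voltage greater than
$$Y-\tilde\omega/\chi=2T\sqrt\omega\operatorname{Re}\zeta+2T^2L .$$
As $\tilde\omega\downarrow T\sqrt\omega$, this bound tends to $2T\sqrt\omega(1+\operatorname{Re}\zeta)$.

If the whole network is solvable with demands $\lambda s$, dividing by $\lambda$ gives a solution on the cell with squared head voltage at most $v_0/\lambda$. Hence $\lambda\le v_0/\big(2T\sqrt\omega(1+\operatorname{Re}\zeta)\big)$, which is below $\alpha$ for small $\varepsilon$.

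For (P2), take a leaf $j$ of a full cell. We have $v_j=1\le v_0$ and
$$\chi_j\ge\exp\int_0^T2y^*d\xi\longrightarrow\frac1{\cos(\sqrt2T)}\qquad(K\to\infty).$$
If $\lambda\ge1$ is feasible, Lemma 3 ii) with $\tilde v_0=v_0/\lambda$ gives $1-1/\lambda<1/\chi_j$. For large $K$ this implies $\lambda<\alpha$.

iii) Choose $\lambda>\Lambda$ and $\gamma\in(0,1]$ such that $V_0-\lambda(V_0-V_K)\ge\gamma$ for all large $K$. This is possible for (P1) because $\Lambda(1-\omega)<1$, and for (P2) because $V_0-V_K\le hT$. Put $C=8\lambda^2/\gamma$, and take $K$ so large that $2Ch\le\lambda$ and $5ChT\le\gamma/4$.

Consider the undivided network with demands $\lambda s$. Let $\mathcal B$ be the box given by $0\le\ell_j\le C4^{-k}$ on active lines of level $k$, $\ell_j=0$ on inactive lines, and $0\le\ell_j\le4CM^2$ on the trunk. We show that $F$ maps $\mathcal B$ into itself.

Let $(S^0,\ell^0)$ belong to the given configuration. At $\ell=\lambda\ell^0$, all flows and voltage drops are $\lambda$ times those of the configuration. For $\ell\in\mathcal B$ and an active line $j$ of level $k$, we have $|\ell_j-\lambda\ell_j^0|\le C4^{-k}$. A thin cell has only two active lines per level, so
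$$|S_j(\ell)-\lambda S_j^0|\le\sum_{i>k}2\cdot2^ih\cdot C4^{-i}\le2Ch\,2^{-k}.$$
Therefore $|S_j(\ell)|\le2\lambda2^{-k}$, and each cell draws a power of modulus at most $3\lambda$.

The drop in $v$ along line $j$ differs from its value at $\lambda\ell^0$ by at most $4Ch^2+Ch^2$. The drop from a head to any bus of its cell is thus at most $\lambda(V_0-V_K)+\gamma/4$. For small $\varepsilon$, uniformly on $\mathcal B$, trunk flows have modulus at most $4\lambda M$ and the total trunk drop is at most $\gamma/4$.

Hence all squared voltages are at least $\gamma/2$, and the flow bounds give $F(\mathcal B)\subseteq\mathcal B$. Brouwer's theorem provides a solution. It extends to the inserted buses by (2), with positive voltages because $\operatorname{Re}S>0$ on active lines. So $\lambda^*\ge\lambda>\Lambda$. $\square$

### 4.3 Gluing local views

Call the $N=2^{K+1}-1$ buses of an undivided cell *positions*. Label a cell line $0$ if it is active, and $k$ if it lies below a terminal bus of depth $k$. The label determines all electrical quantities along the line. The *pattern* at a position is the list of labels on its incident cell lines. Three facts follow from the construction.

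- **(F1)** A labelling is that of a state as soon as each of its patterns occurs, at the same position, in some state. Indeed, both lines at the head are then active, an active line of level $k<K$ is followed by two labels $0$ or two labels $k$, and nonzero labels are inherited.
- **(F2)** Every pattern of the full state occurs in some thin state.
- **(F3)** The radius-$t$ view of a cell bus is determined by the pattern at a nearest position of its cell, since all other positions are at least $t+1$ hops away. Views of trunk buses, and of buses nearest to a head, are the same in all configurations.

Let $P$ be a distribution on configurations. For a position $j$, let $x_j$ be the $M$-tuple of patterns at $j$. For a cell line $e$, let $x_e$ be the $M$-tuple of labels on $e$. Denote their laws by $P_j$ and $P_e$.

The *gluing* $\widehat P$ is obtained by sampling $x_j$ at the head and then moving down the cell, sampling each $x_j$ from $P_j$ conditionally on the labels of its incoming line. By (F1) the result is a configuration. We have $\widehat P_j=P_j$ and, on the support of $\widehat P$,
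$$\widehat P(x)=\prod_jP_j(x_j)\Big/\prod_eP_e(x_e).\tag{6}$$

For a single cell, let $\mu$ be uniform on the thin states and let $\nu=\widehat\mu$. By (F2), $\nu$ gives the full state a probability $\eta>0$, which depends only on $K$. By (6), the gluing of $\mu^{\otimes M}$ is $\nu^{\otimes M}$.

The next proof combines the rectangle argument of communication complexity (Kushilevitz and Nisan, 1997) with the entropy computation used for Sidorenko's inequality on trees (Szegedy, 2014).

**Lemma 8.** *Suppose that a monitor of radius $t$ is silent whenever all cells are thin, and raises an alarm whenever some cell is full. Then $b\ge\eta M/(N^2\ln2)$.*

*Proof.* Divide the buses into $N$ groups according to their nearest position, breaking ties in a fixed way. Each group meets all $M$ cells. The trunk and the substation join the group of the heads.

The *record* of a configuration lists the partial total of every group in every aggregation. There are at most $2^{Nb}$ records. Let $P$ be uniform on a largest set of all-thin configurations that share one record. Then
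$$P\le2^{Nb}\mu^{\otimes M}\quad\text{pointwise}.\tag{7}$$

Let $x$ be in the support of $\widehat P$. For each $j$, the tuple $x_j$ occurs in some configuration in the support of $P$. By (F3), group $j$ has the same views in $x$ as in that configuration. Induction over the aggregations shows that $x$ produces the shared record, and so no bus raises an alarm in $x$. Hence $x$ has no full cell.

Thus $\widehat P$ is supported on a set of $\nu^{\otimes M}$-probability at most $(1-\eta)^M$. By Jensen's inequality, its relative entropy satisfies
$$D(\widehat P\,\|\,\nu^{\otimes M})\ge-M\ln(1-\eta)\ge\eta M .$$
On the other hand, (6), (7) and the nonnegativity of relative entropy give
$$D(\widehat P\,\|\,\nu^{\otimes M})=\sum_jD(P_j\|\mu_j^{\otimes M})-\sum_eD(P_e\|\mu_e^{\otimes M})\le N^2b\ln2 .\qquad\square$$

### 4.4 The lower bound

We can now state the main result.

**Theorem 9.** *Let $1<\alpha\le\Lambda$. Work either under Assumption 1 with $\Lambda<\Lambda^*(\alpha)$, or under Assumption 2 with $\Lambda$ arbitrary. There is $c=c(\alpha,\Lambda)>0$ such that, for all integers $t\ge0$ and $n\ge(t+1)/c$, some network with at most $n$ lines, a single feeder and maximum degree three has the following properties.*

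*i) Every $(\alpha,\Lambda)$-monitor of radius $t$ has budget*
$$b\ge\frac{c\,n}{t+1}.$$

*ii) There are two operating points satisfying the assumption, one with $\lambda^*\le\alpha$ and one with $\lambda^*>\Lambda$, that have the same multiset of anonymous views of radius $t$.*

*Both statements remain true if only operating points in the voltage stability region are considered.*

*Proof.* Under Assumption 1, choose $\omega\in(1/2,w_\alpha)$ with $\Lambda(1-\omega)<1$, and use (P1) with $\zeta=\mathrm i$ and $T=\sqrt{1-\omega}$. Under Assumption 2, use (P2) with $T$ close to $\pi/\sqrt8$. In both cases Lemma 7 applies, with $K$ depending only on $\alpha$ and $\Lambda$.

The network has at most $2^{K+2}(t+1)M$ lines. We take the largest power of two $M$ for which this number is at most $n$, so that $M\ge n/(2^{K+3}(t+1))$. Statement i) follows from Lemmas 7 and 8, for small enough $c$.

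For ii), let $M_0$ be a common denominator of the probabilities of $\mu$ and $\nu$, which are rational. For small enough $c$ we have $M\ge M_0$. Assign states to $M_0$ cells in the exact proportions $\mu$ in one configuration, and in the proportions $\nu$ in the other. Give the remaining cells a fixed thin state. The first configuration is all thin, and the second contains a full cell. Since $\mu_j=\nu_j$, they have the same multiset of patterns at each position. By (F3) and the symmetry of the trunk, they have the same multiset of anonymous views.

It remains to check that all configurations lie in the voltage stability region. For (P1) this follows from Theorem 5, since $\omega/v_0>1/2$ for small $\varepsilon$. For (P2), replace $U_k=1$ by $U_k=a$ with $0\le a\le1$. The limit of (5) becomes $dy/d\xi=a^2+2y^2$, uniformly in $a$. For large $K$ and small $\varepsilon$ the sweep is therefore finite for all $a$. After rescaling, this gives a path of regular solutions to the no-load solution. $\square$

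Corollary 6 and Theorem 9 locate an abrupt transition for load networks. At $\Lambda=\Lambda^*(\alpha)$ no aggregate is needed. For any smaller $\Lambda$ and any fixed radius, the budget must grow linearly with the size of the grid.

**Remark 10** (Lossy lines). The obstruction does not depend on lossless lines. Use (P1) with $\zeta=e^{\mathrm i\theta}$, where $0\le\theta\le\pi/2$, and let $\omega\downarrow1/(2+2\cos\theta)$. The lower limit on $\alpha$ in Lemma 7 then tends to one. So statements i) and ii) hold for load networks with any prescribed common impedance angle $\theta$, whenever
$$1<\alpha\le\Lambda\le\frac{2+2\cos\theta}{1+2\cos\theta},$$
with $c$ now depending on $\theta$ as well. The right-hand side is at least $4/3$.

## 5. Comparison with existing indices

VSIA is a symmetric function of the anonymous views of radius zero, so it takes the same value at the two operating points of Theorem 9 ii). In a load network it can therefore assign one value to a state arbitrarily close to collapse and to a state that tolerates twice its demand. Tuning the threshold to the network does not help, nor does exact arithmetic. The same applies to any correction that adds Jacobian entries from a bounded neighbourhood. Statement i) extends the conclusion to finite-precision indices with bus-specific terms.

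Aolaritei et al. (2016) report that their approximation remains accurate in experiments with generators, and Aolaritei et al. (2018) state their error bound under forward flows alone. For estimating the loadability, the two regimes differ sharply. Under forward flows VSIA guarantees no finite factor. The examples use only reactive injections, and taking $K$ large and $\varepsilon$ small puts all their voltages arbitrarily close to nominal. Assumption 1 is therefore essential in Theorem 5 ii) as well.

These are worst-case statements. The constant $c$ from our proof is very small, and the results do not contradict the accuracy of VSIA observed on test feeders. The model also excludes randomization, time series, active probing, and the use of transient consensus iterates. The sweep (3) escapes the bound because it carries information over the full depth of the tree.

## 6. Conclusions

We have determined the worst-case accuracy of deterministic snapshot monitors with bounded radius and sublinear aggregation budget. On radial load networks they do no better than undervoltage relays, whose guarantee tends to a factor of two near collapse. With reactive injections they guarantee no constant factor. Three questions remain open.

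- What is the exact threshold when impedances and demands are confined to a narrower sector?
- Can randomization with two-sided error reduce the budget?
- Does the same threshold hold for feeders with a bounded number of leaves?
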